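# Short nearest neighbor lists determine a continuous density on a bounded plane domain only up to a conformal map

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose $X_1,\dots,X_n$ is a sample from a density $f$. The estimate of Loftsgaarden and Quesenberry [8] is computed from the distance to the $k$th nearest observation. Moore and Henrichon [9] proved its uniform consistency on the line when $k/\log n\to\infty$ and $k/n\to0$, and deduced that the observation nearest to its $k$th neighbor estimates the mode. They needed only that $f$ be positive and uniformly continuous. Devroye and Wagner [4] extended the theorem to every dimension.

We ask what remains if one knows which observations are the neighbors, but not how far away they are. The data are, for each $i$, the labels of the $k$ nearest neighbors of $X_i$ in order of distance. One may still hope to estimate the ratios $f(X_i)/f(X_j)$, to select an observation near the mode, or to recover ratios of distances.

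Von Luxburg and Alamgir [11] posed the density problem for unordered lists, that is, for the unweighted nearest neighbor graph. Terada and von Luxburg [10] studied recovery of the points from this graph. Hashimoto, Sun and Jaakkola [5] estimate a differentiable density from it under an additional equicontinuity assumption. Arias-Castro [2] recovers the points from all comparisons of distances among near neighbors. In the plane these last two theorems require $k\gg(n\log n)^{1/2}$, but the experiments in [5] suggest that $k$ of order $\log n$ is enough.

We show that under continuity alone a power of $n$ is necessary, whatever method is used. For some $c>0$, if $k\le n^c$, none of the three problems has a consistent solution over the positive continuous densities on a closed disc. The same holds for Hölder densities of any exponent $\alpha<1/3$, with $c$ depending on $\alpha$. We know of no earlier impossibility theorem for these problems in the plane.

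We also determine what is lost. Suppose in addition that $k/\log n\to\infty$. Then two positive continuous densities on smooth bounded plane domains have uniform neighborhoods that can be told apart if and only if no conformal map carries one density to the other. We do not prove that $1/3$ is sharp or find the best $c$. Nor do we treat unbounded domains or domains of higher dimension.

A conformal map alters the lists only through small triangles that are almost isosceles. Its effect can therefore be imitated by a weak interaction among triples of observations. We produce that interaction as the third moment of a small random ripple on the density. The amplitude of the ripple is the cube root of the effect to be imitated, which accounts for the exponent $1/3$.

**2. The result.** A *domain* is a bounded connected open set $\Omega\subset\mathbb R^2$ with $C^\infty$ boundary. For $0\le\alpha<1$, let $\mathcal D_\alpha(\Omega)$ be the set of densities that are positive on $\bar\Omega$ and are limits of smooth functions in the norm of $C^\alpha(\bar\Omega)$. With that norm it is a Baire space. For $\alpha=0$ it consists of all positive continuous densities.

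A *conformal embedding* is a smooth one-to-one map $\varphi:\bar\Omega\to\mathbb R^m$, $m\ge2$, whose derivative at each $x$ multiplies all lengths by one factor $|\varphi'(x)|>0$. Write $L(X)$ for the ordered lists of $k=k(n)$ neighbors computed from $X_1,\dots,X_n$, and $L(\varphi X)$ for those computed from $\varphi(X_1),\dots,\varphi(X_n)$.

**Theorem 1.** *For each $\alpha\in[0,1/3)$ there are $c=c(\alpha)>0$ and a sequence $b_n\to0$ with the following property. Let $k\le n^c$, and let $\varphi$ be a conformal embedding of a domain $\Omega$. Let $Y$ record, for each $i$, the square of the grid of mesh $b_n$ that contains $X_i$. Then for any functions $T_n$ with values in $[0,1]$, the set of $f\in\mathcal D_\alpha(\Omega)$ for which*

$$\limsup_n E_f\,T_n(L(X),Y)<\liminf_n E_f\,T_n(L(\varphi X),Y)\tag{2.1}$$

*is meager.*

For example, by stereographic projection, no test based on the lists can consistently tell a flat disc from a hemisphere when the density is only known to be positive and continuous.

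Proof. We shall prove the following in Section 3.

**Proposition.** *For suitable $c$ and $b_n$, and every smooth positive density $f$ on $\bar\Omega$, there are random smooth functions $h_0,h_1$, depending on $n$, such that:*

(i) *$\int fh_0=\int fh_1=0$, and the $C^\alpha$ norms of $h_0,h_1$ are bounded by constants tending to zero;*

(ii) *the law of $(L(X),Y)$ under $f(1+h_0)$ and the law of $(L(\varphi X),Y)$ under $f(1+h_1)$, averaged over $h_0$ and $h_1$, have total variation distance tending to zero.*

For rationals $u<v$ and an integer $N$, consider the set of $f$ such that

$$E_fT_n(L(X),Y)\le u\quad\text{and}\quad E_fT_n(L(\varphi X),Y)\ge v\qquad\text{for all }n\ge N.$$

This set is closed. If it had interior points, it would have a smooth interior point $f$. It would then contain every value of $f(1+h_0)$ and $f(1+h_1)$ for large $n$, contrary to (ii). So it is nowhere dense. Every $f$ satisfying (2.1) lies in one of these countably many sets. ∎

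**Corollary.** *Let $\Omega$ be the unit disc, $\alpha<1/3$ and $k\le n^{c(\alpha)}$. No procedure based on $L(X)$ does any of the following, in probability:*

(a) *estimates $f(X_1)/f(X_2)$ consistently for every $f\in\mathcal D_\alpha(\Omega)$;*

(b) *selects an observation that converges to the mode for every $f\in\mathcal D_\alpha(\Omega)$ with a unique maximum;*

(c) *estimates $|X_1-X_2|/|X_1-X_3|$ consistently for every $f\in\mathcal D_\alpha(\Omega)$.*

Proof. Let $\varphi$ be a Möbius automorphism of the disc other than a rotation. The density $g$ of $\varphi(X_i)$ satisfies $g\circ\varphi=f/|\varphi'|^2$ and belongs to $\mathcal D_\alpha(\Omega)$. In each case we turn the procedure into a test that satisfies (2.1) on a nonmeager set.

For (a), let $T_n$ indicate that the estimate differs from $1$ by more than a small constant. Then (2.1) holds for all $f$ near the uniform density. For (c), compare the estimate in the same way with the ratio computed from $Y$.

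For (b), note that $|\varphi'|^{-2}$ is greatest only at a boundary point. So there is a nonempty open set of $f$ for which the maxima of $f$ lie in $|x|<1/4$ and those of $f/|\varphi'|^2$ lie in $|x|>3/4$. For either function and any $j$, having a set of maxima of diameter less than $1/j$ is an open dense condition on $f$. Hence both maxima are unique outside a meager set. Let $T_n$ indicate that the grid square of the selected label has its center in $|x|>1/2$. ∎

**3. Proof of the proposition.** Shorter lists are functions of longer ones, so we take $k=\lfloor n^c\rfloor$. Put

$$\tau=(k/n)^{1/2},\qquad\beta=\tau^{\epsilon},\qquad\gamma=\beta^{17},\qquad\theta=\beta^{A},\qquad b_n=\tau/\beta .$$

We choose first a large absolute constant $A\ge20$, then a small $\epsilon$ depending on $\alpha$, and then $c$ so small that $k^{12}\beta\log^2n\to0$. Constants $C$ may depend on $f,\Omega,\varphi,\alpha$. The exponents $C_1,C_2,\dots$ are absolute. Throughout, $n$ is large.

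Magnify the plane by $1/\tau$, keeping the names $\Omega$ and $f$. An observation now has density $\tau^2f$, and $\Omega$ has area of order $\tau^{-2}$. The grid squares, which we call *blocks*, have side $1/\beta$. We write $|xy|$ for $|x-y|$.

All densities used below lie between $\tau^2f/2$ and $2\tau^2f$. For a large constant $K$, let $G$ be the event that every disc of radius $K/2$ centered in $\bar\Omega$ contains at least $k+2$ observations, and every unit disc contains at most $Ck$. By binomial tail bounds and a covering argument, $P(G^c)$ is smaller than every power of $1/n$, even given any three observations. Quantities bounded by a power of $n$ may thus be neglected off $G$.

*An interpolation.* Extend $\varphi$ smoothly beyond the domain. Let $\zeta$ be a smooth function equal to $1$ on $[0,6K]$ and to $0$ beyond $7K$. For $x\in\Omega$ and $0\le t\le1$ define

$$D(x,y)=D_t(x,y)=|xy|\left(\frac{|\varphi(\tau x)-\varphi(\tau y)|}{\tau|\varphi'(\tau x)|\,|xy|}\right)^{t\zeta(|xy|)}.$$

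By conformality and Taylor's formula, the logarithm of the fraction is $\tau|xy|$ times a smooth function of $\tau x$, $\tau|xy|$ and the direction of $y-x$. Hence, for $j\ge0$,

$$|\nabla^j(D-|xy|)|+|\nabla^j\partial_tD|\le C(j)\,\tau|xy|^{2-j}\,1\{|xy|\le7K\}.\tag{3.1}$$

Let $L_t$ be the lists obtained when each observation $x$ ranks the others by $D_t(x,\cdot)$. Then $L_0=L(X)$, and $L_1=L(\varphi X)$ on $G$.

For three of the observations, the *wall* $w=(x;y,z)$ is the hypersurface of configurations on which

$$s_w=D(x,y)-D(x,z)$$

vanishes. We call $x$ its center, $y$ and $z$ its ends, and $|xy|,|xz|$ its arms, and put $T_w=\{x,y,z\}$. The order of the ends is immaterial. The lists change only across walls.

By (3.1),

$$|\partial_ts_w|\le C\tau|yz|.\tag{3.2}$$

The gradient of $s_w$ in either end has length $1+O(\tau)$. On the wall, its gradient in the center has length of exact order $|yz|/|xy|$. So walls on different triples meet transversally wherever the points are distinct. Two walls on one triple also meet transversally, since they meet only near equilateral triangles.

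*A vector field.* We now move each almost isosceles triple $T$ so as to cancel the motion of its walls. Let $\psi_0$ be an even smooth cutoff, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put

$$\psi(T)=1-\prod\{1-\psi_0(\theta^{-1}\log(r/r'))\},$$

where the product is over the three pairs $r,r'$ of side lengths of $T$. This function is invariant under similarities.

Let $\chi(T)$ be a smooth symmetric cutoff with derivatives of order $j$ of size $O(\beta^{-j})$, chosen as follows. It vanishes unless the sides of $T$ are in $[\beta,6K]$ and $T$ lies in a block contained in $\Omega$, at distance at least $2$ from the boundary of the block. It equals $1$ if, further, the sides are in $[2\beta,5K]$ and that distance is at least $3$.

Call the logarithm of the ratio of the longest side to the shortest the *spread* of $T$. On the support of $\chi\psi$ we define velocities $m_T$ for the three points.

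If the spread is at least $\beta$, only one pair of sides, say $|xy|$ and $|xz|$, contributes to $\psi$. Keep $x$ fixed, and move $y$ and $z$ along their rays from $x$ at the speeds for which

$$m_T\cdot\nabla D(x,y)=\partial_tD(x,z),\qquad m_T\cdot\nabla D(x,z)=\partial_tD(x,y).\tag{3.3}$$

The exchange of $y$ and $z$ here will produce a cancellation later.

If the spread is at most $2\beta$, take instead the velocities of least norm for which $\partial_t+m_T\cdot\nabla$ annihilates

$$D(x,y)/D(x,z),\qquad D(y,z)/D(y,x),\qquad D(z,x)/D(z,y).$$

These ratios have product one. So there are only two linear conditions, and near an equilateral triangle they are uniformly independent.

For spreads in $[\beta,2\beta]$ use a smooth symmetric convex combination of the two definitions. By (3.1), $|m_T|\le C\tau$, and its derivatives of each fixed order are at most $\tau$ times a fixed power of $1/\beta$. In all cases

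$$\partial_ts_w+m_T\cdot\nabla s_w=0\quad\text{on each wall }w\text{ with }T_w=T.\tag{3.4}$$

Put $V_T=\chi(T)\psi(T)m_T$, and let $V=\sum_TV_T$, a smooth vector field on $\Omega^n$. Call $T$ *plain* if $\chi(T)=1$ and its spread is at least $2\beta$.

*The random perturbations.* Fix a block $B\subset\Omega$. On $B^3$ define the smooth symmetric function

$$U_t=-\operatorname{div}(f^{\otimes3}V_T)/f^{\otimes3},\qquad T=\{x,y,z\}.$$

We show first that

$$\Big|\int U_t(x,y,z)f(z)\,dz\Big|\le\tau\theta\beta^{-C_1}.\tag{3.5}$$

The divergence in $z$ integrates to zero. Take the remaining derivatives outside the integral and substitute $z=x+(y-x)\omega$, with $\omega$ complex. Then $\psi$ depends only on $\omega$ and is not differentiated. Only $|\omega|\le C/\beta$ contributes, and there the set $\{\psi\ne0\}$ has area at most $C\theta\beta^{-3}$. The bounds on $\chi$ and $m_T$ give (3.5).

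Let $b$ be a smooth cutoff supported inside $B$, with bounded gradient, and equal to $1$ at distance $1$ or more from $\partial B$. Put $\Pi h=h-b\int hf/\int bf$. Each term of $\Pi^{\otimes3}U_t-U_t$ involves an integral (3.5), so

$$|\Pi^{\otimes3}U_t-U_t|\le C\tau\theta\beta^{-C_1}.\tag{3.6}$$

Expand $U_t$ in a real Fourier series on $B^3$ and multiply by $b^{\otimes3}$, which leaves $U_t$ unchanged. After ten integrations by parts, the coefficient with index $\nu\in\mathbb Z^6$ is at most $\tau\theta^{-C_2}(1+|\nu|)^{-10}$, uniformly in $t$. Symmetrize, use the identity

$$\operatorname{sym}(e_1\otimes e_2\otimes e_3)=\tfrac1{48}\sum_{\sigma\in\{\pm1\}^3}\sigma_1\sigma_2\sigma_3\,(\sigma_1e_1+\sigma_2e_2+\sigma_3e_3)^{\otimes3},$$

and apply $\Pi^{\otimes3}$. Normalizing the factors in $C^1$ costs $C(1+|\nu|)^3$, which leaves the series summable. We obtain

$$\Pi^{\otimes3}U_t=\sum_jc_j(t)H_j^{\otimes3},\qquad\sum_j\sup_t|c_j(t)|\le a^3,\qquad a=(\tau\theta^{-C_3})^{1/3}.\tag{3.7}$$

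Here the $H_j$ are smooth, supported inside $B$ and independent of $t$. They satisfy $\int H_jf=0$, $|H_j|\le1$ and $|\nabla H_j|\le1$.

Choose positive probabilities $\pi_j\ge a^{-3}\sup_t|c_j(t)|$, and put

$$\mu_j(t)=(\pi_ja^3)^{-1}\int_0^tc_j(s)\,ds\in[-1,1].$$

Draw $J$ according to $(\pi_j)$, and then draw $\xi$ with

$$P(\xi=\pm2)=\tfrac14\pm\tfrac1{12}\mu_J(t),\qquad P(\xi=\pm1)=\tfrac14\mp\tfrac16\mu_J(t).$$

Given $J$, this variable has mean zero, third moment $\mu_J(t)$, and even moments independent of $t$. Put $h_t=a\xi H_J$ on $B$. Do this independently in all blocks contained in $\Omega$, and put $h_t=0$ elsewhere.

On the original scale the $C^\alpha$ norm of $h_t$ is at most $Ca\tau^{-\alpha}$. Since $\alpha<1/3$, this tends to zero if $\epsilon$ is small. Thus (i) holds. By decreasing $\epsilon$ we may also make $a$ smaller than any prescribed fixed power of $\theta$.

After averaging over $h_t$, the sample has joint density

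$$q=q_t=\prod_i\tau^2f(X_i)\prod_B\Lambda_B,\qquad\Lambda_B=E_{J,\xi}\prod_{X_i\in B}\{1+a\xi H_J(X_i)\}.$$

We have $|\partial_t\log\Lambda_B|\le C$, and the gradient of $\log\Lambda_B$ in any one observation is $O(a)$. Moving one observation a distance at most $1$ within its block changes $q$ by a factor $1+O(a)$.

*The derivative in $t$.* Let $F$ be any function of $(L_t,Y)$ with values in $[0,1]$. To prove (ii) it suffices to show that $(d/dt)\int Fq\to0$, uniformly in $t$ and $F$.

As a function of $t$ and the configuration, $F$ is piecewise constant. It jumps across walls and when an observation crosses a grid line, and $V$ does not move observations that are near grid lines. The divergence theorem therefore gives, for almost every $t$,

$$\frac d{dt}\int Fq=\int F\{\partial_tq+\operatorname{div}(qV)\}+\sum_w\int[F]_w\,\delta(s_w)\{\partial_ts_w+V\cdot\nabla s_w\}\,q,\tag{3.8}$$

and shows that $\int Fq$ is absolutely continuous in $t$. Here $[F]_w$ is the jump in the direction of increasing $s_w$, and $\delta(s_w)$ denotes surface measure on the wall divided by $|\nabla s_w|$.

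The first integral in (3.8) is $E(F\sum_BR_B)$, where

$$R_B=\partial_t\log\Lambda_B-\sum_{T\subset B}U_t(T)+\sum_{T\subset B}V_T\cdot\nabla\log\Lambda_B .$$

On $G$ the block holds $N\le\beta^{-3}$ observations. Expanding the product and using the moments of $\xi$,

$$\Lambda_B=1+O(aN),\qquad\partial_t\Lambda_B=\sum_{T\subset B}\Pi^{\otimes3}U_t(T)+O(a^5N^5).$$

By (3.6) and (3.7) it follows that, on $G$,

$$|R_B|\le C\{N^3\tau\theta\beta^{-C_1}+a^4N^5+\tau aN^3\}\le\tau\beta,$$

if $A$ is large and then $\epsilon$ is small.

Each $R_B$ depends only on the observations in $B$. It has mean zero given their labels and all the other observations, being the sum of a score and a divergence term for their conditional density. The $R_B$ are thus orthogonal. There are at most $C\tau^{-2}$ of them, so the first integral in (3.8) is $O(\beta)+o(1)$. This step uses the dimension two.

*The wall terms.* On $G$, walls with an arm longer than $2K$ do not affect $F$, and we omit them. On any other wall $w=(x;y,z)$ we split $\partial_ts_w+V\cdot\nabla s_w$ into *pieces* $g$ of two kinds. Let $Z$ be the set of points of $\Omega$ that are within $10K$ of a grid line or in a block not contained in $\Omega$. Its area is at most $C\beta\tau^{-2}$.

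One piece of the first kind is $\partial_ts_w+V_{T_w}\cdot\nabla s_w$. Since $\psi(T_w)=1$ on the wall, (3.4) shows that it equals $\{1-\chi(T_w)\}\partial_ts_w$. It vanishes unless $x\in Z$ or $|yz|\le5\beta$.

There is another piece of the first kind for each further observation $u$ such that $|s_{(x;y,u)}|\le\gamma$ and both $\{x,y,u\}$ and $\{x,z,u\}$ are plain. It is the joint contribution of these two triples, which by (3.3) equals

$$\Big\{\psi_0\Big(\theta^{-1}\log\frac{|xy|}{|xu|}\Big)-\psi_0\Big(\theta^{-1}\log\frac{|xz|}{|xu|}\Big)\Big\}\,\partial_tD(x,u)=O(\tau^2/\theta).$$

Together with (3.2), this shows that every piece of the first kind satisfies

$$|g|\le C\tau\{\beta+1_Z(x)\}.\tag{3.9}$$

The pieces of the second kind are the remaining terms $V_T\cdot\nabla s_w$, with $T\ne T_w$. They are $O(\tau)$. They vanish unless $T$ meets $T_w$, the sides of $T$ are in $[\beta,6K]$, and two of these sides differ by at most $C\theta$.

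To each piece assign a *free point* $p\in T_w$. For the first kind take an end. For the second take a point of $T_w\setminus T$, an end if possible. Let $v$ be the Cartesian coordinate of $p$ for which $|\partial s_w/\partial v|$ is larger, and let $\kappa=|\partial s_w/\partial v|^{-1}$. Always $\kappa\ge1/3$. If $p$ is an end, then $\kappa\le2$. If $p$ is the center, both ends lie in $T$, so $|yz|\ge\beta$ and $\kappa\le C/\beta$.

Put $\gamma_g=1$ for the first kind and $\gamma_g=\gamma$ for the second. Define $\ell$ by letting $100\ell$ be the least of

1. the number $\gamma_g$;
2. the arm $|xy|$;
3. the distance from $p$ to the grid lines and to $\partial\Omega$;
4. the numbers $|s_{w'}|$, for walls $w'\ne w$ that involve $p$ and have arms at most $2K$.

Then $s_w$ is strictly monotone as $v$ varies by up to $2\ell$. If the configuration is in $G$, then $F$ is constant on each side of $w$ as $v$ varies by less than $\ell$. We shall show below that, for $\tau\le\lambda\le1$,

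$$\sum_g\int\delta(s_w)\,\kappa|g|\,1\{\ell\le\lambda\}\,q\le Ck^7\beta\,\tau^{-1}\lambda\log n,\tag{3.10}$$

where the sum is over all pieces on all walls.

Assume (3.10) for the moment. Taking $\lambda=\tau$, we see that the parts of the walls with $\ell<\tau$ contribute $o(1)$ to (3.8).

We express the rest as an expectation. Fix a piece and a coordinate $v$ of its free point, and hold all other coordinates fixed. For each root $v_0$ of $s_w$ at which $v$ is the chosen coordinate and $\ell\ge\tau$, form the function

$$\pm\frac{\kappa g}{\ell}\,\frac{q(v_0)}{q(v)}\,\operatorname{sign}(v-v_0)\,1\{|v-v_0|<\ell\}.\tag{3.11}$$

Here $\kappa,g,\ell$ are evaluated at $v_0$, and the sign is that of $\partial s_w/\partial v$. The integral of (3.11) against $q\,dv$ is zero. Its integral against $Fq\,dv$ is $[F]_w\kappa g\,q(v_0)$, provided the configuration at $v_0$ is in $G$. Hence the wall terms equal $E(FS)+o(1)$, where $S$ is the sum of all the functions (3.11).

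The intervals belonging to different roots on one line are disjoint. The expected sum of squares of the functions (3.11) is at most

$$C\sum_g\int\delta(s_w)\,\kappa g^2\ell^{-1}\,1\{\ell\ge\tau\}\,q\le Ck^7\beta\log^2n,$$

by $|g|\le C\tau$ and (3.10) with dyadic $\lambda$.

For a unit lattice square $Q$, let $S_Q$ be the sum of those functions (3.11) whose root has $p\in Q$. Let $M_Q$ be the sum of their absolute values. A piece involves at most five observations, so on $G$ at most $Ck^5$ of these functions are nonzero. Thus

$$\sum_QEM_Q^2\le Ck^{12}\beta\log^2n+o(1)\to0.$$

It remains to use orthogonality. If $Q$ and $Q'$ are more than $C/\beta$ apart, moving an observation near $Q$ does not change $S_{Q'}$, and so $ES_QS_{Q'}=0$. For nearer pairs, replace the ratios $q(v_0)/q(v)$ in $S_{Q'}$ by $1$. This changes $S_{Q'}$ by at most $CaM_{Q'}$, and the result depends only on observations within a bounded distance of $Q'$. So $|ES_QS_{Q'}|\le Ca\,EM_QM_{Q'}$ once the squares are more than a constant distance apart. Consequently

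$$ES^2\le C(1+a\beta^{-2})\sum_QEM_Q^2\to0.$$

This proves (ii), subject to (3.10).

*A geometric estimate.* For $w=(x;y,z)$ write $e_w=|xy|-|xz|$. In the next lemma $p$ is held fixed, and the other points range over a disc of bounded radius about it.

**Lemma.** *Let $w\ne w'$ be walls involving $p$, and let $\tau\le\lambda\le1$. Let $W$ be the set on which $|e_w|\le C\tau$ and $|e_{w'}|\le C\lambda$.*

(a) *The volume of $W$ is at most $C\tau\lambda\log n$.*

(b) *Suppose $\lambda\le\gamma$, and let $T$ be a triple not containing $p$. Exclude the case*

$$w=(o;p,y),\qquad w'=(o;p,z),\qquad T=\{o,y,z\}.\tag{3.12}$$

*Then the part of $W$ on which the sides of $T$ are at least $\beta/2$, and two of them differ by at most $C\gamma$, has volume at most $C\beta^2\tau\lambda\log n$.*

Proof. Fix two points of a wall, at distance $\rho$. If the third is an end, the condition $|e|\le C\lambda$ confines it to a family of concentric circles of total width $C\lambda$. If it is the center, it is confined to a family of parallel segments of total width $C\min(1,\lambda/\rho)$.

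(a) If the walls share only $p$, integrate over one end of each other than $p$. If they share exactly two points $o,p$, integrate first over the other two. This gives

$$C\int\min(1,\tau/|op|)\min(1,\lambda/|op|)\,do\le C\tau\lambda\log n.$$

If they share all three points, fix the two centers, at distance $\rho$. The third point lies in two annuli whose middle circles cross at the angle $\pi/3$. Their intersection has area $O(\tau\lambda)$. When $\rho=O(\lambda)$ this is already true of the first annulus.

(b) Given two points of $T$, the third lies within $\eta=C\gamma/\beta=C\beta^{16}$ of one of three *associated curves*. These are the perpendicular bisector of the two points and the two circles centered at one and passing through the other. If $T$ has a point belonging to neither wall, integrate over that point and use (a).

For the other cases we use an elementary fact. Let $\Gamma$ be a bounded segment or a circle with radius in $[r,C]$, where $r\le1$. Let $\Gamma'$ be a line or a circle of bounded radius. Suppose they are not both straight, and that their centers are at least $r$ apart if both are circles. Then for $d\le1$,

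$$\text{the part of }\Gamma\text{ within }d\text{ of }\Gamma'\text{ has measure at most }Cd^{1/2}/r,\tag{3.13}$$

whether measured by length or by angle. Indeed, the equation of $\Gamma'$ restricted to $\Gamma$ is either a monic quadratic in arc length, or a constant plus a sinusoid of amplitude at least $r^2$. For $d=\eta$ and $r=\beta^6$ the bound is $C\beta^2$.

Suppose the walls share only $p$. The part of $W$ on which another point is within $\beta^6$ of $p$ has volume at most $C\beta^6\tau\lambda$. On the rest, rotate one wall rigidly about $p$, which preserves $W$. The triple $T$ has two points in one wall and one point in the other, and we rotate the latter. By (3.13), the moving point is within $\eta$ of an associated curve for a set of angles of measure at most $C\beta^2$.

There remains the case $T_w=\{o,p,y\}$, $T_{w'}=\{o,p,z\}$, $T=\{o,y,z\}$. Fix $o$, a curve $\Gamma_y$ of the family for $y$, and a curve $\Gamma_z$ of the family for $z$. By the calculation in (a), it suffices to show that the admissible pairs in $\Gamma_y\times\Gamma_z$ have measure at most $C\beta^2$. If either curve is a circle, we may assume that $|op|$ and its radius are at least $\beta/6$, because $|oy|,|oz|\ge\beta/2$.

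Discard those $y$ that are within $\beta^6$ of

- the mirror image of $o$ in the line of $\Gamma_z$, if $\Gamma_z$ is straight;
- the point $p$, if $\Gamma_z$ is centered at $p$;
- the curve $\Gamma_z$, if it is centered at $o$.

The discarded set has length at most $C\beta^2$. In the third case this follows from (3.13) with $d=\beta^6$ and $r=\beta/6$, since the exclusion of (3.12) means that $\Gamma_y$ is not centered at $o$.

For each remaining $y$, apply (3.13) to $\Gamma_z$ and the curves associated with $o,y$. This covers all pairs of curves but two. Two circles about $o$ have radii differing by more than $\eta$ and contribute nothing. If a subset of length $l$ of a straight $\Gamma_z$ lies within $\eta$ of the bisector of $o,y$, then the mirror images of $o$ in the two lines differ by at most $C\eta/l$. Hence $l\le C\eta/\beta^6$. This proves (b). ∎

*Proof of (3.10).* We treat separately the four quantities that can make $\ell\le\lambda$, using a union bound over $w'$ for the fourth. Each resulting integral involves $j\le7$ observations at bounded distances from one another. Their joint density is at most $C\tau^{2j}$, and there are at most $Cn^j$ choices of labels. Since $n\tau^2=k$, it suffices to bound the corresponding Lebesgue integral of $\delta(s_w)\kappa|g|/\tau$ by

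$$C\beta\tau^{-2}\lambda\log n.\tag{3.14}$$

Consider the first three quantities. For a piece of the first kind, integrating the weight in (3.9) over translations gives $C\beta\tau^{-2}$. The first quantity matters only if $\lambda\ge1/100$, and an arm shorter than $100\lambda$ gives a further factor $C\lambda$. For the third, $p$ is confined to a set of area $C\beta\tau^{-2}\lambda$.

For a piece of the second kind, first integrate over a point of $T\setminus T_w$. Together with $\kappa$, this gives a factor $C\theta/\beta^2\le C\beta\gamma$. The first quantity matters only if $\gamma\le100\lambda$, and the next two each give a factor $C\lambda$. So (3.14) holds in all these cases.

For the fourth quantity, use polar coordinates about the center of $w$ and move one end outward by at most $\tau$. This bounds the integral against $\delta(s_w)$ by $C/\tau$ times a volume integral over $|e_w|\le C\tau$. By (3.1), and because $\lambda\ge\tau$, the other conditions persist with slightly weaker constants. In particular $|e_{w'}|\le C\lambda$.

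Part (a) of the lemma and (3.9) now give (3.14) for the first kind. For the second kind we may assume $100\lambda<\gamma$. Part (b) and $\kappa\le C/\beta$ then give (3.14), except in the case (3.12).

In that case $p$ is an end, so $\kappa\le2$. Also $|s_{w'}|<\gamma$. Since the term was not placed in a piece of the first kind, one of $\{o,y,z\}$ and $\{o,p,z\}$ is not plain. Put $\rho=|op|$. Then $o\in Z$, or $\rho\le3\beta$, or the angle at $o$ between $z$ and one of $p,y$ is within $C\beta/\rho$ of $0$ or $\pm\pi/3$. In polar coordinates about $o$, the conditions on $e_w$ and $e_{w'}$ restrict only the radii of $y$ and $z$, to intervals of lengths $C\tau$ and $C\lambda$. Each of the three alternatives therefore has volume at most $C\beta\tau^{-2}\cdot\tau\lambda$, translations included. This gives (3.14), and completes the proof of (3.10) and of the proposition. ∎

**4. What can be estimated.** Let $f\in\mathcal D_0(\Omega)$ and $g\in\mathcal D_0(\Omega')$, and fix $\alpha<1/3$. Call $f$ and $g$ *separable* if, for some $\delta>0$, there are tests based on $L(X)$ that converge in probability to $0$ under each density of $\mathcal D_\alpha(\Omega)$ uniformly within $\delta$ of $f$, and to $1$ under each density of $\mathcal D_\alpha(\Omega')$ uniformly within $\delta$ of $g$.

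**Theorem 2.** *Suppose $k/\log n\to\infty$ and $k\le n^{c(\alpha)}$. Then $f$ and $g$ are separable if and only if there is no conformal or anticonformal bijection $\varphi:\Omega\to\Omega'$ with $f=|\varphi'|^2\,g\circ\varphi$.*

Proof. A conformal bijection between smooth bounded plane domains extends to a diffeomorphism of their closures [3]. If $\varphi$ exists, separating tests would satisfy (2.1) on a nonempty open set, contrary to Theorem 1.

For the converse put $\tau=(k/n)^{1/2}$. Call a configuration in $\Omega$ *$\epsilon$-typical for $f$* if every disc $D$ of radius at most $\tau/\epsilon$ contains a number of its points within $\epsilon k$ of $n\int_Df$. Since $k/\log n\to\infty$, Bernstein's inequality and a net of discs show that a sample from any density within $\epsilon^3/10$ of $f$ is $\epsilon$-typical with probability tending to one.

Decide for $f$ when the observed neighbor graph can arise from such a configuration. This test separates $f$ and $g$ unless, for infinitely many $n$, one graph arises from $\epsilon$-typical configurations $(x_i)$ for $f$ and $(y_i)$ for $g$. If no $\epsilon$ works, we obtain such pairs along a sequence with $n\to\infty$ and $\epsilon\to0$.

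Along this sequence the $x_i$ are $o(\tau)$-dense in $\bar\Omega$. Their $k$th neighbor distances are of exact order $\tau$, and equal $\tau\{\pi f(x_i)\}^{-1/2}(1+o(1))$ on compact subsets of $\Omega$. So the undirected graph distance $\Delta$ satisfies

$$|x_i-x_j|/C\le\tau\Delta(i,j)\le C(|x_i-x_j|+\tau).$$

The same statements hold for the $y_i$. By the Arzelà–Ascoli argument, a subsequence of the correspondences $x_i\mapsto y_i$ converges to a bi-Lipschitz homeomorphism $\varphi:\bar\Omega\to\bar\Omega'$. It maps interior to interior.

Shortest paths between points near $x\in\Omega$ stay near $x$. Hence, if $x_i\to x$ and $x_j\to x'$, every limit point of $\tau\Delta(i,j)$ is $\{\pi f(x)\}^{1/2}|x-x'|(1+o(1))$ as $x'\to x$. Comparing the two configurations gives

$$\lim_{x'\to x}\frac{|\varphi(x')-\varphi(x)|}{|x'-x|}=\Big\{\frac{f(x)}{g(\varphi(x))}\Big\}^{1/2}.\tag{4.1}$$

Thus the derivative of $\varphi$ is almost everywhere a similarity. Its orientation is fixed, because $\varphi$ is a homeomorphism of a connected domain. By Weyl's lemma, $\varphi$ or its conjugate is holomorphic, and (4.1) gives $f=|\varphi'|^2g\circ\varphi$. ∎

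Finally, some polynomial restriction on $k$ is needed in Theorem 1.

**Theorem 3.** *If $k/(n\log n)^{1/2}\to\infty$, there is an estimate based on $L(X)$ that is consistent for $f(X_2)/f(X_1)$ for every domain $\Omega$ and every $f\in\mathcal D_0(\Omega)$.*

Proof. Choose $m=o(k)$ with $m/(n\log n)^{1/2}\to\infty$. Let $j$ be the label of the $m$th neighbor of $X_1$, and put $R=|X_1-X_j|$. Say that the pair $\{i,l\}$ is *below* $\{i,l'\}$ if $l$ precedes $l'$ in the list of $i$, and take the transitive closure. The estimate is $1/m$ times the number of $l$ with $\{2,l\}$ below $\{1,j\}$. Every such $l$ has $|X_2-X_l|<R$.

Condition on $X_1,X_2$. With probability tending to one, $R$ is of order $(m/n)^{1/2}$, every disc of radius $R$ holds fewer than $k$ observations, and the sample is $\eta$-dense with $\eta=C(\log n/n)^{1/2}=o(R^2)$.

Follow a fixed path in $\Omega$ from $X_1$ toward $X_2$ by chords of lengths $R-5\eta,\ R-10\eta,\dots$, until the distance to $X_2$ falls below $3R/2$. Two more sides, of the next two lengths, then reach $X_2$. There are $O(1/R)$ sides, so all have length $R(1-o(1))$.

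Replace each inner vertex by an observation within $\eta$ of it. The lengths still decrease, and the lists record each successive comparison. Hence every $l\ne2$ with $|X_2-X_l|<R(1-o(1))$ is counted. The estimate is therefore asymptotic in probability to $n\pi R^2f(X_2)/m$, while $n\pi R^2f(X_1)/m\to1$. ∎

For positive continuous densities on a disc, then, density ratios can be estimated from lists of length much greater than $(n\log n)^{1/2}$, and cannot be estimated from lists of length $n^c$.

**5. Acknowledgment.** Lower bounds from two priors with prescribed moments are a familiar device; see Lepski, Nemirovski and Spokoiny [7]. Topological obstructions to consistency go back to Le Cam and Schwartz [6]. The limit of graph distance used in Theorem 2 is due to Alamgir and von Luxburg [1]. The order $(n\log n)^{1/2}$ in Theorem 3 is the one found by Arias-Castro [2] for richer data.
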